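# INVERSE THEOREMS FOR THE BAHADUR REPRESENTATION OF *M*-ESTIMATORS DEFINED BY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

> We ask what the accuracy of the linear approximation to a convex *M*-estimator implies about its criterion function. We find necessary and sufficient conditions for a prescribed order of the remainder in probability, and we determine its almost sure exponent. The two Hölder conditions of Niemiro (1992) give the true almost sure exponent in dimensions one and two. In higher dimensions one of them may fail, but only on a set that is thin in the sense of Wiener.

*Key words and phrases.* *M*-estimation, convex minimization, Bahadur representation, inverse theorem, Wiener test, spatial median.

## 1. Introduction

An estimator that minimizes a sum of iid convex functions is approximately linear under very weak assumptions [Haberman (1989), Hjort and Pollard (1993); for constrained problems, Brunel (2025)]. Niemiro (1992) bounded the error of this approximation under two Hölder conditions, one on a subgradient of the criterion in $L^2$ and one on its mean. We ask whether the implication can be reversed. *If the estimator is linear to a given accuracy, must the criterion have the corresponding smoothness?*

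The work on the remainder that we know of runs in the direct sense. It begins with Bahadur (1966) and Kiefer (1967), and includes Koltchinskii (1994), He and Shao (1996), Arcones and Mason (1997) and Bose (1998). Several of these papers obtain exact orders, for models assumed to be regular. Converse results are known for the first-order behavior of one-dimensional estimators; see Smirnov (1952) and Lahiri (1992) for quantiles, and Ferger (2025) for convex criteria. We have not found a converse concerning the order of the remainder.

The answer is given in Section 3. With enough moments, the $L^2$ condition is necessary as it stands. The condition on the mean is necessary outside an exceptional set, whose size depends on the mode of convergence. For bounds in probability the set must be small in measure. For almost sure bounds it must be thin if $d\ge3$, and there is no exceptional set if $d\le2$. In each case the necessary conditions are also sufficient. The characterization in probability is exact, and the almost sure one is exact up to an arbitrarily small power of $n$.

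We assume no entropy condition. Convexity does not supply one, for even the uniform law of large numbers can fail for subgradients [Tian and Royset (2025)]. The main device in the proofs (Section 4) is to insert about $\sqrt n$ biased observations into the sample. They can move the estimator anywhere in its natural range while changing the nonlinear part of the criterion very little. Section 5 gives an explicit criterion for the spatial median and shows that our distinctions are needed.

## 2. Definitions and assumptions

Let $Z,Z_1,Z_2,\dots$ be iid with law $P$ on an arbitrary measurable space. Let $f(\alpha,z)$, $\alpha\in\mathbf R^d$, be real valued and measurable in $z$, and put
$$Q(\alpha)=\mathbf Ef(\alpha,Z),\qquad Q_n(\alpha)=\frac1n\sum_{i=1}^nf(\alpha,Z_i).$$
Let $\alpha_n$ be any measurable choice of a minimizer of $Q_n$, with $\alpha_n=\infty$ if there is none. We write $g(\alpha,z)$ for a jointly measurable subgradient of $f(\cdot,z)$, for instance the one of least norm. The following are standing assumptions.

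(i) Each $f(\cdot,z)$ is convex, and $Q$ is finite.

(ii) For a point $\alpha_*$ and a positive definite matrix $H$, we have $Q(\alpha_*+\beta)=Q(\alpha_*)+\frac12\beta^{\mathrm T}H\beta+o(|\beta|^2)$ as $\beta\to0$.

(iii) $\mathbf E|g(\alpha,Z)|^2<\infty$ for each $\alpha$ near $\alpha_*$, and $V=\operatorname{var}g(\alpha_*,Z)$ is nonsingular.

Only the nonsingularity of $V$ is added to the hypotheses of the weak representation in Niemiro (1992), Theorem 4. Our subject is the remainder
$$R_n=\sqrt n(\alpha_n-\alpha_*)+H^{-1}\frac{S_n}{\sqrt n},\qquad S_n=\sum_{i=1}^ng(\alpha_*,Z_i).$$
The mean $G(\alpha)=\mathbf Eg(\alpha,Z)$ is a subgradient of $Q$, so $G(\alpha_*)=0$. Define
$$\omega(\delta)=\sup_{|\beta|\le\delta}\big(\mathbf E|g(\alpha_*+\beta,Z)-g(\alpha_*,Z)|^2\big)^{1/2},\qquad b(\beta)=G(\alpha_*+\beta)-H\beta .$$

Throughout, $T$ is a standard normal vector independent of the sample, $B(x,\rho)$ is a closed ball, and vol is Lebesgue measure. The relation $Y_n=O_P(a_n)$ means $\lim_{K\to\infty}\limsup_n\mathbf P(|Y_n|>Ka_n)=0$, and likewise for families indexed by $\delta\to0$. A *modulus* is a positive nondecreasing function $\phi$ on $(0,1]$ such that $\phi(0+)=0$ and $\phi(\delta)/\delta$ is nonincreasing.

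For $d\ge3$, a Borel set $E\subset\mathbf R^d\setminus\{0\}$ is *thin* at the origin if
$$\sum_{k\ge1}2^{k(d-2)}\operatorname{cap}\big(E\cap\{2^{-k-1}<|\beta|\le2^{-k}\}\big)<\infty,\tag{2.1}$$
where cap is Newtonian capacity. By Wiener's test, this holds if and only if Brownian motion started at $0$ almost surely stays out of $E$ during some initial time interval [see Doob (1984)]. An invertible linear map changes capacities by bounded factors and sends each dyadic shell into boundedly many shells. It therefore preserves (2.1), so the Brownian motion may have any nonsingular covariance.

The following conditions will be used, with $-1<s\le1$.

$(\mathrm M_r)$ $\ g(\alpha,Z)\in L^r$ for each $\alpha$ near $\alpha_*$. The value $r=\infty$ is allowed.

$(\mathrm L_s)$ $\ \omega(\delta)=O(\delta^{(1+s)/2})$ as $\delta\to0$.

$(\mathrm B_s)$ $\ |b(\beta)|=O(|\beta|^{(3+s)/2})$ as $\beta\to0$.

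$(\mathrm B_s^*)$ If $d\ge3$, the bound in $(\mathrm B_s)$ holds outside some thin set. If $d\le2$, $(\mathrm B_s)$ itself holds.

$(\mathrm B_s^P)$ $\ b(\delta T)=O_P(\delta^{(3+s)/2})$ as $\delta\to0$.

Conditions $(\mathrm B_s)$ and $(\mathrm L_s)$ are (vii) and (viii) of Niemiro (1992). Since $\delta T$ has the law of Brownian motion at time $\delta^2$, we have $(\mathrm B_s)\Rightarrow(\mathrm B_s^*)\Rightarrow(\mathrm B_s^P)$.

## 3. Main results

Direct theorems are usually proved by bounding the supremum, over a small ball, of
$$W_n(\beta)=\frac1{\sqrt n}\sum_{i=1}^n\big[g(\alpha_*+\beta,Z_i)-g(\alpha_*,Z_i)-H\beta\big].$$
Our first result says that $R_n$ has exactly the order of $W_n$ at a single point chosen independently of the data. It needs only the standing assumptions.

**THEOREM 1.** *For every modulus $\phi$, the relation*
$$R_n=O_P\big(\phi(n^{-1/2})\big)\tag{3.1}$$
*holds if and only if*
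$$W_n(T/\sqrt n)=O_P\big(\phi(n^{-1/2})\big).\tag{3.2}$$

A moment assumption turns (3.2) into two analytic conditions.

**THEOREM 2.** *Let $\phi$ be a modulus. Then* (3.1) *is implied by*
$$\omega(\delta)=O(\phi(\delta))\quad\text{and}\quad b(\delta T)=O_P(\delta\phi(\delta)),\qquad\delta\to0.\tag{3.3}$$
*Conversely,* (3.1) *implies* (3.3), *provided $(\mathrm M_r)$ holds for some $2<r\le\infty$ with $\delta^{1-2/r}=O(\phi(\delta))$.*

*In particular, let $-1<s\le1$ and assume $(\mathrm M_r)$ with $r=4/(1-s)$. Then $R_n=O_P(n^{-(1+s)/4})$ if and only if $(\mathrm L_s)$ and $(\mathrm B_s^P)$ hold.*

The direct half has no logarithmic factor and uses only second moments. The converse shows that the random and the systematic departures from linearity cannot cancel.

Under $(\mathrm M_\infty)$, as for quantiles or LAD regression with bounded regressors, $(\mathrm L_0)$ is automatic by Lemma 1 below. The classical order $R_n=O_P(n^{-1/4})$ is then equivalent to $(\mathrm B_0^P)$ alone.

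For almost sure bounds, capacity takes the place of measure.

**THEOREM 3.** *Let $-1<s\le1$, and assume $(\mathrm M_r)$ for every $r<4/(1-s)$. The following are equivalent.*

(a) *For every $s'\in(-1,s)$, $R_n=O(n^{-(1+s')/4})$ with probability* 1.

(b) *For every $s'\in(-1,s)$, conditions $(\mathrm L_{s'})$ and $(\mathrm B_{s'}^*)$ hold.*

Thus for $d\le2$ Niemiro's two conditions identify the best almost sure exponent, within the range allowed by the moments. For $d\ge3$ they can miss it entirely (Example 2). The moment exponent $4/(1-s)$ cannot be lowered in either converse (Example 3).

Nor can the nonsingularity of $V$ be dropped. For $f(\alpha,z)=\alpha^2+(|\alpha|-z)_+$ and $Z$ uniform on $(0,1)$, we have $R_n=0$, although $(\mathrm L_s)$ fails for all $s>0$.

The implication from (b) to (a) follows from a more precise statement.

**THEOREM 4.** *Let $-1<s<1$. Assume $(\mathrm L_s)$, $(\mathrm B_s^*)$, and $(\mathrm M_r)$ for some $r>4/(1-s)$. Then with probability* 1,
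$$R_n=O\big(n^{-(1+s)/4}(\log n)^{1/2}(\log\log n)^{(1+s)/4}\big).$$

This is the bound of Niemiro (1992), Theorem 5. Its point here is that a thin exceptional set costs nothing. We make no claim about the best logarithmic factors.

## 4. Proofs

Replace $f(\alpha,z)$ by $f(\alpha_*+H^{-1/2}\alpha,z)-f(\alpha_*,z)$, so that
$$\alpha_*=0,\qquad Q(0)=0,\qquad H=I.$$
All conditions are preserved. In particular, those involving $T$ do not change if $T$ is given another nonsingular covariance. Put
$$h(\alpha,z)=f(\alpha,z)-f(0,z)-\alpha^{\mathrm T}g(0,z),\qquad D_n(\alpha)=\frac1n\sum_{i=1}^nh(\alpha,Z_i),$$
$$\Gamma_n(\alpha)=\frac1n\sum_{i=1}^n\big[g(\alpha,Z_i)-g(0,Z_i)\big],\qquad u_n=-\frac{S_n}n.$$
The function $h(\cdot,z)$ is convex, nonnegative and zero at the origin. We have $\mathbf ED_n=Q$ and $\Gamma_n(\alpha)\in\partial D_n(\alpha)$. The estimator minimizes $D_n(\alpha)-u_n^{\mathrm T}\alpha$, and $R_n=\sqrt n(\alpha_n-u_n)$. The letters $C$ and $c$ denote positive constants, and $e_1,\dots,e_d$ are the coordinate vectors.

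We use three published results.

**(F1)** [Esseen (1968).] For sums $S_n$ of iid vectors whose law is not concentrated on a hyperplane, $\sup_x\mathbf P(|S_n-x|\le1)\le Cn^{-d/2}$. By covering, the bound is $C(\rho/\sqrt n)^d$ for balls of radius $\rho\ge1$.

**(F2)** [Hoffmann-Jørgensen's inequality; Ledoux and Talagrand (1991), Proposition 6.8.] If $\zeta_1,\dots,\zeta_n$ are independent symmetric vectors and $\mathbf P(|\sum\zeta_i|>t)\le1/72$, then $\mathbf E|\sum\zeta_i|^2\le18\,\mathbf E\max_i|\zeta_i|^2+18t^2$.

**(F3)** [Einmahl (1987, 1989).] Let $\zeta_i$ be iid centered vectors in $L^r$, $2<r<\infty$. On an extended probability space there is a Brownian motion $w$ with covariance $\operatorname{var}\zeta_1$ such that $\sum_{i\le n}\zeta_i-w(n)=o(n^{1/r})$ almost surely.

The standard properties of Brownian motion used below can be found in Mörters and Peres (2010).

**LEMMA 1.** *Let $F_\delta(z)=\delta^{-1}\max_{|\alpha|\le2\delta}h(\alpha,z)$. Then $F_\delta$ is nondecreasing in $\delta$, and it bounds the norm of every subgradient of $h(\cdot,z)$ on $B(0,\delta)$. If the convex hull of $a_1,\dots,a_m$ contains $B(0,2\delta)$, then*
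$$\delta F_\delta(z)\le\sum_jh(a_j,z)\le\sum_j|a_j|\,|g(a_j,z)-g(0,z)|.\tag{4.1}$$
*For small $\delta$ we have $\mathbf EF_\delta(Z)\le C\delta$ and $\omega(\delta)\le\|F_\delta\|_2\le C\omega(2\sqrt d\,\delta)$, and $F_\delta\in L^r$ under $(\mathrm M_r)$.*

**PROOF.** Monotonicity follows from convexity and $h(0,z)=0$. If $\gamma\ne0$ is a subgradient at $\alpha\in B(0,\delta)$, then
$$\delta|\gamma|\le h(\alpha+\delta\gamma/|\gamma|,z)-h(\alpha,z)\le\delta F_\delta(z).$$
The first inequality in (4.1) holds because a convex function on a polytope is largest at a vertex. The second is the subgradient inequality at $a_j$. For the remaining claims, take the points $\pm2\sqrt d\,\delta e_j$ in (4.1) and use $\mathbf Eh(a,Z)=Q(a)=O(|a|^2)$. □

We next measure how far the graph of a subdifferential is from the diagonal, using the parametrization of Minty (1962). For a finite convex function $D$ on $\mathbf R^d$, let $J_D(x)$ be the minimizer of $a\mapsto D(a)+\frac12|a-2x|^2$. It is the unique $a$ with $2x-a\in\partial D(a)$. Define
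$$\Delta_D(x)=|J_D(x)-x|.$$
Part (c) below is a relative of Lemma 6 of Niemiro (1992) and of the argmin lemma of Hjort and Pollard (1993).

**LEMMA 2.** (a) *The function $\Delta_D$ is Lipschitz with constant* 1.

(b) *If $\gamma\in\partial D(a)$, then $\Delta_D(x)\le|a-x|+|\gamma-x|$ for all $x$.*

(c) *Let $\lambda>0$. Suppose every ball of radius $\lambda$ contained in $B(u,21\lambda)$ has a point at which $\Delta_D\le\lambda$. Then $\partial D(u)\subset B(u,27\lambda)$. Moreover, $D(\alpha)-u^{\mathrm T}\alpha$ attains its minimum, and all its minimizers lie in $B(u,27\lambda)$.*

**PROOF.** Put $a=J_D(x)$ and $\gamma=2x-a$, so that $a-x=(a-\gamma)/2$. Define $a',\gamma'$ from $x'$ in the same way. Since $(a-a')^{\mathrm T}(\gamma-\gamma')\ge0$,
$$|(a-a')-(\gamma-\gamma')|\le|(a-a')+(\gamma-\gamma')|=2|x-x'|.$$
This proves (a). If $\gamma\in\partial D(a)$, then $\Delta_D((a+\gamma)/2)=|a-\gamma|/2$, and (b) follows from (a).

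For (c), let $e$ be a unit vector. Choose $y\in B(u+20\lambda e,\lambda)$ with $\Delta_D(y)\le\lambda$. Both $a=J_D(y)$ and $\gamma=2y-a\in\partial D(a)$ lie within $2\lambda$ of $u+20\lambda e$. Hence
$$e^{\mathrm T}(a-u)\ge18\lambda,\qquad e^{\mathrm T}(\gamma-u)\ge18\lambda,\qquad|a-u|,\,|\gamma-u|\le22\lambda.$$
If $u+te\in\partial D(u)$ with $t\ge0$, then $(a-u)^{\mathrm T}(\gamma-u-te)\ge0$. Thus $18\lambda t\le484\lambda^2$, and $t\le27\lambda$.

For $\tilde D(\alpha)=D(\alpha)-u^{\mathrm T}\alpha$ and $t>27\lambda$, we have
$$\tilde D(u+te)-\tilde D(a)\ge(\gamma-u)^{\mathrm T}(u+te-a)\ge18\lambda t-484\lambda^2>0.$$
So every value of $\tilde D$ outside $B(u,27\lambda)$ exceeds some value inside. □

The next lemma shows that inserting $O(\sqrt n)$ observations keeps unlikely events unlikely. Its proof is the second moment computation for mixtures that is familiar from testing theory [see Ingster and Suslina (2003)].

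**LEMMA 3.** *To $Z_1,\dots,Z_n$ add $m$ independent observations whose laws have densities $p_1,\dots,p_m\le A$ with respect to $P$. Put the $N=n+m$ observations in uniformly random order, and let $P'$ be the resulting law. Then for every measurable set $\mathcal A$,*
$$P'(\mathcal A)\le\exp\big(Am^2/(2N)\big)\,P^N(\mathcal A)^{1/2}.$$

**PROOF.** The density $\Lambda=dP'/dP^N$ is the average of $\prod_ip_i(z_{\pi(i)})$ over injections $\pi:\{1,\dots,m\}\to\{1,\dots,N\}$. Let $\nu$ be the size of the intersection of the ranges of two independent random injections. Since $\int p_i\,dP=1$ and $\int p_ip_j\,dP\le A$, we get $\int\Lambda^2dP^N\le\mathbf EA^\nu$. Also $\mathbf E\binom\nu l\le\binom ml(m/N)^l$, so
$$\mathbf EA^\nu=\sum_l(A-1)^l\,\mathbf E\binom\nu l\le\exp(Am^2/N).$$
Apply the Cauchy–Schwarz inequality. □

**PROOF OF THEOREM 1.** Put $\eta_n=n^{-1/2}\phi(n^{-1/2})$. Then $\eta_n$ is nonincreasing, $n\eta_n$ is nondecreasing, $n\eta_n\ge\phi(1)$, and $\sqrt n\,\eta_n\to0$. Relation (3.1) says that $\alpha_n-u_n=O_P(\eta_n)$. Let
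$$I_n(M,K)=n^{d/2}\int_{|x|\le M/\sqrt n}\mathbf P\big(|\Gamma_n(x)-x|>K\eta_n\big)\,dx.$$
The normal density is bounded above and below on each ball, so (3.2) is equivalent to
$$\lim_{K\to\infty}\limsup_{n\to\infty}I_n(M,K)=0\quad\text{for every }M.\tag{4.2}$$

*Sufficiency.* Assume (4.2). Let $K\ge1/\phi(1)$ and $\lambda=K\eta_n$. Given the sample, draw $x^*$ uniformly from $B(u_n,21\lambda)$. If $|\alpha_n-u_n|>27\lambda$, Lemma 2 gives a ball of radius $\lambda$ inside $B(u_n,21\lambda)$ on which $|\Gamma_n(x)-x|\ge\Delta_{D_n}(x)>\lambda$. Therefore
$$\mathbf P(|\alpha_n-u_n|>27\lambda)\le21^d\,\mathbf P(|\Gamma_n(x^*)-x^*|>\lambda).\tag{4.3}$$

Split the sample into halves of sizes $n_1,n_2\ge n/3$. The function $\Gamma_n$ is a convex combination of the corresponding functions for the two halves. So if $|\Gamma_n(x^*)-x^*|>\lambda$, the same inequality holds for one of them.

Condition on either half and apply (F1) to the other. Since $n\lambda\ge1$, the conditional density of $x^*$ is at most
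$$C(21n\lambda/\sqrt n)^d/\operatorname{vol}B(0,21\lambda)\le Cn^{d/2},$$
with $C$ independent of $K$. As $\eta_n\ge\eta_{n_j}/3$, the probability on the right of (4.3) is at most
$$\mathbf P(|x^*|>M/\sqrt n)+CI_{n_1}(M,K/3)+CI_{n_2}(M,K/3).$$
Let $n$, $K$ and $M$ tend to infinity, in this order. We obtain (3.1).

*Necessity.* Assume (3.1) and put
$$\theta_n(K)=\sup_{N\ge n}\mathbf P(|\alpha_N-u_N|>K\eta_N),$$
so that $\lim_K\lim_n\theta_n(K)=0$. We proceed in four steps.

*Step 1: auxiliary observations.* Write $\xi(z)=-g(0,z)$. Consider the vectors $\int\xi p\,dP$, where $p$ ranges over bounded probability densities that vanish when $|\xi|$ is large. They form a convex set. By (iii) and $\mathbf E\xi(Z)=0$, we have $\mathbf P(v^{\mathrm T}\xi(Z)>0)>0$ for each $v\ne0$. The set therefore lies in no half-space $\{y:v^{\mathrm T}y\le0\}$, so it contains a neighborhood of $0$.

Hence there are constants $A,c_0>0$ and densities $p_{j,\pm}\le A$, vanishing where $|\xi|>A$, such that $\int\xi p_{j,\pm}\,dP=\pm c_0e_j$. Take $2d$ iid sequences $(Z_i^{j,\pm})_{i\ge1}$ with these densities, independent of each other and of the sample.

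For $k\in\mathbb Z^d$, let $\mathcal S(k)$ consist of the first $|k_j|$ terms of the sequence labeled $(j,\operatorname{sign}k_j)$, for $j=1,\dots,d$. The sum of $\xi$ over $\mathcal S(k)$ has the form $Y(k)=\sum_jY_j(k_j)$. Extend $Y$ to $\mathbf R^d$ by interpolating each $Y_j$ linearly.

Fix $M>1$ and let $L=\lceil3M\sqrt n/c_0\rceil$. Let $\Omega_n$ be the event on which
$$|u_n|\le\frac M{\sqrt n},\qquad\sup_{v\in[-L,L]^d}|Y(v)-c_0v|\le M\sqrt n,\qquad\sum_{j,\pm}\sum_{i\le L}F_{2M/\sqrt n}(Z_i^{j,\pm})\le Kn\eta_n.$$
By Lemma 1, the last sum has expectation at most $2dLA\cdot CM/\sqrt n\le C_M$. Chebyshev's inequality, the strong law and Markov's inequality give
$$\limsup_n\mathbf P(\Omega_n^c)\le\operatorname{tr}V/M^2+C_M/K.\tag{4.4}$$

*Step 2: every target can be reached.* Put $x_k=u_n+Y(k)/n$. Suppose $\Omega_n$ occurs and $|x|\le M/\sqrt n$. The continuous map
$$v\mapsto c_0^{-1}\big[n(x-u_n)-Y(v)+c_0v\big]$$
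sends $[-L,L]^d$ into itself. By Brouwer's theorem it has a fixed point, at which $u_n+Y(v)/n=x$. Rounding $v$ gives an integer point $k\in[-L,L]^d$ with
$$|x_k-x|\le dA/n.\tag{4.5}$$

*Step 3: use of the hypothesis.* For each integer point $k\in[-L,L]^d$, add $\mathcal S(k)$ to the sample and shuffle. The enlarged sample has size $N\le n+dL$, and its linear statistic is $nx_k/N$. Let $\tilde\alpha_k$ be the estimator computed from it. Call $k$ *bad* if $|\tilde\alpha_k-nx_k/N|>K\eta_n$. Since $\eta_N\le\eta_n$, Lemma 3 gives
$$\mathbf P(k\text{ is bad})\le C_M\theta_n(K)^{1/2}.$$

Suppose $\Omega_n$ occurs, $|x|\le M/\sqrt n$, and (4.5) holds for a $k$ that is not bad. Then $|nx_k/N-x|\le C_M/n$. Take $K$ large, depending on $M$, and then $n$ large. We obtain $|\tilde\alpha_k-x|\le2K\eta_n$, and hence $|\tilde\alpha_k|\le2M/\sqrt n$. The point $\tilde\alpha_k$ minimizes
$$D_n(\alpha)+\frac1n\sum_{z\in\mathcal S(k)}h(\alpha,z)-x_k^{\mathrm T}\alpha.$$
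By the sum rule for subdifferentials, Lemma 1 and the last condition in $\Omega_n$, some $\gamma\in\partial D_n(\tilde\alpha_k)$ satisfies $|\gamma-x_k|\le K\eta_n$. So $|\gamma-x|\le2K\eta_n$, and Lemma 2(b) yields
$$\Delta_{D_n}(x)\le\lambda,\qquad\text{where now }\lambda=4K\eta_n.$$

*Step 4: counting.* Let $\mathcal B=\{x:|x|\le M/\sqrt n,\ \Delta_{D_n}(x)>\lambda\}$. On $\Omega_n$, this set is covered by the balls $B(x_k,dA/n)$ with $k$ bad. There are at most $C_Mn^{d/2}$ indices $k$, so
$$\mathbf E\big[\operatorname{vol}(\mathcal B)\mathbf 1_{\Omega_n}\big]\le C_Mn^{-d/2}\theta_n(K)^{1/2}.$$

Let $M_0\le M-1$, and take $n$ so large that $21\lambda\le n^{-1/2}$. Suppose $|x|\le M_0/\sqrt n$ and $|\Gamma_n(x)-x|>27\lambda$. By Lemma 2(c), $\mathcal B$ fills at least the fraction $21^{-d}$ of $B(x,21\lambda)$. By Fubini's theorem, the set of such $x$ has volume at most $21^d\operatorname{vol}(\mathcal B)$. Consequently,
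$$I_n(M_0,108K)\le C_M\theta_n(K)^{1/2}+\operatorname{vol}B(0,M_0)\,\mathbf P(\Omega_n^c).$$
Keep $M_0$ fixed and let $n$, $K$ and $M$ tend to infinity, in this order. By (4.4), we obtain (4.2). □

**PROOF OF THEOREM 2.** We have $\mathbf EW_n(\beta)=\sqrt n\,b(\beta)$ and $\mathbf E|W_n(\beta)-\mathbf EW_n(\beta)|^2\le\omega(|\beta|)^2$. Also $\phi(M\delta)\le M\phi(\delta)$ for $M\ge1$. So (3.3) implies (3.2) by Chebyshev's inequality, and Theorem 1 gives (3.1).

Conversely, assume (3.1), so that (4.2) holds. Fix $M\ge2$. Let $\mathcal T_n(K)$ be the set of $t\in B(0,M)$ for which $x=t/\sqrt n$ satisfies
$$\mathbf P(|\Gamma_n(x)-x|>K\eta_n)\le1/144.$$
Its complement in $B(0,M)$ has volume at most $144I_n(M,K)$.

Take $t\in\mathcal T_n(K)$. Let $\zeta_i=g(x,Z_i)-g(0,Z_i)$, let $\zeta_i'$ be independent copies, and put $\sigma^2=\mathbf E|\zeta_1-G(x)|^2$. Then
$$\mathbf P\Big(\Big|\sum_{i\le n}(\zeta_i-\zeta_i')\Big|>2Kn\eta_n\Big)\le1/72.$$
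For large $n$, Lemma 1 bounds $|\zeta_i|$ by $F(Z_i)$, where $F=F_{\delta_0}\in L^r$ for a fixed small $\delta_0$. By the assumption on $\phi$,
$$\mathbf E\max_{i\le n}|\zeta_i-\zeta_i'|^2\le4\|F\|_r^2\,n^{2/r}\le C(n\eta_n)^2.$$
Now (F2) gives $2n\sigma^2\le C_K(n\eta_n)^2$, that is, $\sigma\le C_K\phi(n^{-1/2})$.

The event $|\Gamma_n(x)-G(x)|\le2\sigma/\sqrt n$ has probability at least $3/4$, so it meets the event $|\Gamma_n(x)-x|\le K\eta_n$. Moreover, $|G(x)|\le C|x|\le C_M\phi(n^{-1/2})$ by Lemma 1. Thus for $t\in\mathcal T_n(K)$,
$$|b(t/\sqrt n)|\le C_K\eta_n,\qquad\|g(t/\sqrt n,Z)-g(0,Z)\|_2\le C_{K,M}\,\phi(n^{-1/2}).\tag{4.6}$$

The first bound and (4.2) give $b(T/\sqrt n)=O_P(\eta_n)$. For general $\delta$, take $n=\lfloor\delta^{-2}\rfloor$. The density of $\delta T$ is at most a constant times that of $T/\sqrt n$, and $\eta_n\le C\delta\phi(\delta)$. This proves the second half of (3.3).

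It remains to extend the second bound in (4.6) from most points to all points. Fix $K$ so large that, for all large $n$, the set $\mathcal T_n(K)$ meets each of the $2d$ balls $B(\pm e_j,1/(2\sqrt d))$. Choose one point from each intersection. The support function of these points is at least $1/\sqrt d-1/(2\sqrt d)$ on the unit sphere, so their convex hull contains $B(0,1/(2\sqrt d))$. By (4.1) and (4.6), with $\delta=1/(4\sqrt{dn})$,
$$\omega(\delta)\le\|F_\delta\|_2\le C\phi(n^{-1/2}).$$
Since $\omega$ is nondecreasing and $\phi$ is a modulus, $\omega(\delta)=O(\phi(\delta))$. □

For the almost sure results we need one more lemma. By the law of the iterated logarithm, we can fix $M$ so that
$$\delta_n=M(n^{-1}\log\log n)^{1/2}$$
satisfies $|u_n|\le\delta_n/2$ for all large $n$, almost surely.

**LEMMA 4.** *Let $0<\kappa<1$. Assume $\omega(\delta)=O(\delta^\kappa)$ and $(\mathrm M_r)$ for some $r>2/(1-\kappa)$. Put $\varepsilon_n=\delta_n^\kappa(n^{-1}\log n)^{1/2}$. There is a constant $C_0$ such that, almost surely for large $n$,*
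$$\sup_{|x|\le\delta_n}|\Delta_{D_n}(x)-\Delta_Q(x)|\le C_0\varepsilon_n.\tag{4.7}$$
*Moreover, on an extended probability space there is a Brownian motion $X$, with $X_0=0$ and covariance $V$, such that almost surely*
$$\sup_{1/(n+1)\le t\le1/n}|X_t-u_n|=o(\varepsilon_n).\tag{4.8}$$

**PROOF.** We may take $r$ finite. Note that $n^{1/r-1}\log n=o(\varepsilon_n)$. Let $F=F_{\delta_0}\in L^r$. Almost surely, $\max_{i\le n}F(Z_i)\le n^{1/r}$ for large $n$.

For distinct $x,y\in B(0,2\delta_n)$, put
$$\zeta_i=\frac{h(x,Z_i)-h(y,Z_i)}{|x-y|},\qquad\bar\zeta_i=\zeta_i\mathbf 1\{F(Z_i)\le n^{1/r}\}.$$
For large $n$, Lemma 1 gives $|\bar\zeta_i|\le n^{1/r}$, $\mathbf E\bar\zeta_i^2\le C\delta_n^{2\kappa}$ and $|\mathbf E\zeta_i-\mathbf E\bar\zeta_i|\le Cn^{1/r-1}$. By Bernstein's inequality, for each $K$ and all large $n$,
$$\mathbf P\Big(\Big|\sum_{i\le n}(\bar\zeta_i-\mathbf E\bar\zeta_i)\Big|>Kn\varepsilon_n\Big)\le2n^{-cK^2},$$
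uniformly in $x$ and $y$.

Apply this, with $K$ large, to the $O(n^{6d})$ pairs from an $n^{-3}$-net of the ball, and use the Borel–Cantelli lemma. The Lipschitz constants of $D_n$ and $Q$ on the ball stay bounded by the strong law, and $n^{-3}=o(\varepsilon_n^2)$. Hence, almost surely for large $n$,
$$|(D_n-Q)(x)-(D_n-Q)(y)|\le C\varepsilon_n|x-y|+\varepsilon_n^2,\qquad x,y\in B(0,2\delta_n).$$

Let $|x|\le\delta_n$, $a=J_Q(x)$ and $a'=J_{D_n}(x)$. Since $0\in\partial Q(0)$, monotonicity gives $a^{\mathrm T}(2x-a)\ge0$, so $|a|\le2|x|$. The same holds for $a'$. Adding the strong convexity inequalities for the two minimization problems, we get
$$|a-a'|^2\le(D_n-Q)(a)-(D_n-Q)(a')\le C\varepsilon_n|a-a'|+\varepsilon_n^2.$$
This proves (4.7).

Apply (F3) to the sums $-S_n$ and put $X_t=t\,w(1/t)$, which is again a Brownian motion. Then $|X_{1/n}-u_n|=o(n^{1/r-1})$. By Lévy's modulus of continuity, the oscillation of $X$ on $[1/(n+1),1/n]$ is $O(n^{-1}\sqrt{\log n})$. This proves (4.8). □

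**PROOF OF THEOREM 4.** Use Lemma 4 with $\kappa=(1+s)/2$, and put $\lambda_n=(C_0+1)\varepsilon_n$. Let $E$ be the exceptional set in $(\mathrm B_s^*)$, with $E=\varnothing$ if $d\le2$. Consider the events
$$A_n=\big\{\operatorname{vol}\big(E\cap B(X_{1/n},22\lambda_n)\big)\ge\operatorname{vol}B(0,\lambda_n)\big\}.$$
On $A_n$, given the path up to time $1/n$, the point $X_{1/n+\lambda_n^2}$ lies in $E$ with probability at least a constant $c>0$.

Decompose $\bigcup_{n_0\le n\le n_1}A_n$ according to the largest $n$ for which $A_n$ occurs. The piece with index $n$ is determined by the path up to time $1/n$. Since $\lambda_n^2\le1/n$ for large $n$, letting $n_1\to\infty$ gives
$$c\,\mathbf P\Big(\bigcup_{n\ge n_0}A_n\Big)\le\mathbf P(X_t\in E\text{ for some }0<t\le2/n_0).$$
The right side tends to $0$ because $E$ is thin or empty. So almost surely only finitely many $A_n$ occur.

By (4.8), for large $n$ every ball of radius $\lambda_n$ in $B(u_n,21\lambda_n)$ therefore contains a point $y\notin E$. Such a point has $|y|\le\delta_n$. By Lemma 2(b),
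$$\Delta_Q(y)\le|b(y)|\le C\delta_n^{1+\kappa}\le\varepsilon_n.$$
Thus $\Delta_{D_n}(y)\le\lambda_n$ by (4.7). Lemma 2(c) gives $|\alpha_n-u_n|\le27\lambda_n$, which is the asserted bound. □

**PROOF OF THEOREM 3.** To deduce (a) from (b), apply Theorem 4 with an exponent strictly between $s'$ and $s$.

Assume (a), and put $\kappa=(1+s)/2$. By Theorem 2, $\omega(\delta)=O(\delta^{\kappa'})$ for every $\kappa'\in(0,\kappa)$. This is the first half of (b).

Fix $0<\kappa_0<\kappa_1<\kappa_2<\kappa$, and use Lemma 4 with exponent $\kappa_2$. Since $u_n\in\partial D_n(\alpha_n)$, Lemma 2(b) gives $\Delta_{D_n}(u_n)\le|\alpha_n-u_n|$. Combining (a), (4.7), (4.8) and Lemma 2(a), we find that almost surely
$$\Delta_Q(X_t)=o\big(t^{(1+\kappa_1)/2}\big),\qquad t\to0.\tag{4.9}$$
It remains to show that $|b(x)|=O(|x|^{1+\kappa_0})$, everywhere if $d\le2$ and outside a thin set if $d\ge3$.

*The case $d\le2$.* We claim that $\Delta_Q(x)\le2|x|^{1+\kappa_0}$ near $0$. Given the claim, Lemma 2(c) with $u=x$ and $\lambda=8|x|^{1+\kappa_0}$ yields the bound on $b$.

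If the claim fails, there are nonzero $x_k\to0$ such that $\Delta_Q>\lambda_k$ on $B_k=B(x_k,\lambda_k)$, where $\lambda_k=|x_k|^{1+\kappa_0}$. Define $t_k$ by $t_k^{(1+\kappa_1)/2}=\lambda_k$. By (4.9),
$$\mathbf P(X\text{ hits }B_k\text{ by time }t_k)\to0.\tag{4.10}$$
Note that $\sqrt{t_k}=|x_k|^\theta$ with $\theta=(1+\kappa_0)/(1+\kappa_1)<1$. If $d=1$, the probability in (4.10) therefore tends to $1$, a contradiction.

If $d=2$, apply $V^{-1/2}$ to make $X$ standard. The image of $B_k$ contains a disc of radius $c\lambda_k$ centered at $x_k'=V^{-1/2}x_k$. Take $\theta<\theta'<1$. The probability of hitting this disc before leaving the concentric disc of radius $|x_k|^{\theta'}$ is
$$\frac{\log(|x_k|^{\theta'}/|x_k'|)}{\log(|x_k|^{\theta'}/(c\lambda_k))}\longrightarrow\frac{1-\theta'}{1+\kappa_0-\theta'}>0.$$
The larger disc is left before time $t_k$ with probability tending to $1$. Again (4.10) is contradicted.

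*The case $d\ge3$.* By the Dvoretzky–Erdős test and time inversion, for every $\epsilon>0$ we have $|X_t|\ge t^{1/2+\epsilon}$ for all small $t$, almost surely. So (4.9) gives $\Delta_Q(X_t)=o(|X_t|^{1+\kappa_0})$, and the open set
$$E'=\{y:\Delta_Q(y)>|y|^{1+\kappa_0}/108\}$$
is thin. Put $\lambda(x)=|x|^{1+\kappa_0}/27$ and
$$E=\big\{x:0<|x|\le1,\ \operatorname{vol}\big(E'\cap B(x,21\lambda(x))\big)\ge\operatorname{vol}B(0,\lambda(x))\big\}.$$

Let $0<|x|\le1$ and $x\notin E$. Every ball of radius $\lambda(x)$ in $B(x,21\lambda(x))$ has a point $y\notin E'$. There $|y|\le2|x|$, so $\Delta_Q(y)\le\lambda(x)$. Lemma 2(c) gives $|b(x)|\le|x|^{1+\kappa_0}$.

Finally, we show that $E$ is thin. Brownian motion started at $x\in E$ lies in $E'$ at time $\lambda(x)^2$ with probability at least a constant $c>0$. Let $\sigma_j=\inf\{t\ge1/j:X_t\in E\}$. The set $E\cup\{0\}$ is closed and $X$ does not return to $0$, so $X_{\sigma_j}\in E$ when $\sigma_j<\infty$.

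Let $\mathcal E$ be the event that $X$ visits $E$ at arbitrarily small times. On $\mathcal E$, we have $\sigma_j+\lambda(X_{\sigma_j})^2\to0$. The strong Markov property and Fatou's lemma give, for every $\tau>0$,
$$\mathbf P(X_t\in E'\text{ for some }0<t\le\tau)\ge c\,\mathbf P(\mathcal E).$$
Letting $\tau\to0$ shows that $\mathbf P(\mathcal E)=0$. □

## 5. Examples

We first use the converse to characterize the rate for a familiar estimator. The other two examples concern the sharpness of our conditions.

**EXAMPLE 1. The spatial median.** Let $d\ge2$ and $f(\alpha,z)=|\alpha-z|-|z|$. Take $g(\alpha,z)=(\alpha-z)/|\alpha-z|$, with $g(z,z)=0$. Niemiro (1992) treated laws with a bounded density. Without a density, the rate is governed exactly by the mass near the median.

**PROPOSITION 1.** *Suppose $Z$ is not concentrated on a hyperplane and $\mathbf E|Z-\alpha_*|^{-1}<\infty$, where $\alpha_*$ is its spatial median. For $-1<s<1$,*
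$$R_n=O_P(n^{-(1+s)/4})\quad\text{if and only if}\quad\mathbf P(|Z-\alpha_*|\le\delta)=O(\delta^{(3+s)/2}).$$

**PROOF.** Translate so that $\alpha_*=0$; we do not normalize $H$. Put $m(\delta)=\mathbf P(|Z|\le\delta)$, $a=(3+s)/2\in(1,2)$, and $A(z)=|z|^{-1}(I-zz^{\mathrm T}/|z|^2)$. As in the proof of Proposition 2 of Niemiro (1992),
$$|g(\alpha,z)-g(0,z)|\le2\min\Big(1,\frac{|\alpha|}{|z|}\Big),\qquad|g(\alpha,z)-g(0,z)-A(z)\alpha|\le C\min\Big(\frac{|\alpha|}{|z|},\frac{|\alpha|^2}{|z|^2}\Big).\tag{5.1}$$
Since $\mathbf P(Z=0)=0$, we have $G(0)=0$. Dominated convergence gives $G(\alpha)=H\alpha+o(|\alpha|)$ with $H=\mathbf EA(Z)$, and the standing assumptions follow.

If $m(\delta)=O(\delta^a)$, integrating (5.1) gives $|b(\alpha)|=O(|\alpha|^a)$ and $\omega(\delta)^2=O(\delta^a)$. As $a>1+s$, Theorem 2 applies.

Conversely, assume the bound on $R_n$. Since $g$ is bounded, Theorem 2 gives $(\mathrm B_s^P)$. Suppose that $m(\delta)/\delta^a$ is unbounded. Choose $\delta_j\to0$ such that $m(\delta_j)/\delta_j^a\to\infty$ and
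$$m(\delta)/\delta^a\le2m(\delta_j)/\delta_j^a\quad\text{for all }\delta\ge\delta_j.$$
Let $\mu_j$ be the law of $Z/\delta_j$ divided by $m(\delta_j)$. Then $\mu_j(B(0,1))=1$, and $\mu_j(B(0,\rho))\le2\rho^a$ for $\rho\ge1$. Along a subsequence, $\mu_j$ converges vaguely to a measure $\mu\ne0$ with the same growth bound.

Take a continuous $\chi$ with values in $[0,1]$, equal to $0$ on $B(0,1)$ and to $1$ outside $B(0,2)$. Define
$$U_j(t)=\int\big[g(t,z)-\chi(z)\big(g(0,z)+A(z)t\big)\big]\,\mu_j(dz),$$
and define $U$ in the same way from $\mu$. By (5.1), the integrand is bounded by $C(1+|t|)^2/(1+|z|)^2$. It is continuous in $z$ except at $z=t$. Since $a<2$, we have $U_j(t)\to U(t)$ whenever $t$ is not an atom of $\mu$.

The function $U_j(t)$ differs from $b(\delta_jt)/m(\delta_j)$ by an affine function of $t$. By $(\mathrm B_s^P)$, that ratio tends to $0$ in measure on bounded sets. So $U$ is a limit in measure of affine functions, and hence is affine almost everywhere.

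Let $\varphi$ be a Schwartz function whose Fourier transform vanishes near $0$, and define the Schwartz function $\psi$ by $\hat\psi(v)=|v|^{d-1}\hat\varphi(v)$. Then $\nabla\psi$ integrates to zero against affine functions. We have $\operatorname{div}_tg(t,z)=(d-1)/|t-z|$, and the Fourier transform of $|t|^{-1}$ is a positive multiple of $|v|^{1-d}$. By Fubini's theorem,
$$0=\int\nabla\psi(t)^{\mathrm T}U(t)\,dt=-(d-1)\iint\frac{\psi(t)}{|t-z|}\,dt\,\mu(dz)=-c\int\varphi\,d\mu.$$
Thus the Fourier transform of $\mu$ is supported at the origin, and $\mu$ has a polynomial density. The growth bound with $a<d$ forces $\mu=0$, a contradiction. □

In particular, the spatial median has remainder $O_P(n^{-1/4})$, the order for the ordinary median, exactly when $\mathbf P(|Z-\alpha_*|\le\delta)=O(\delta^{3/2})$.

**EXAMPLE 2. The three conditions on $b$ are different.** Fix $p>0$. For $k\ge1$, let $x_k=4^{-k}e_1$ and $\rho_k=4^{-k-1}k^{-p}$. The balls $B(x_k,\rho_k)$ are disjoint. Let $Z$ be uniform on $\{-1,1\}^d$ and set
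$$f(\alpha,z)=Q(\alpha)-z^{\mathrm T}\alpha,\qquad Q(\alpha)=\tfrac12|\alpha|^2+\tfrac12\sum_k\big(\rho_k^2-|\alpha-x_k|^2\big)_+.$$
The function $Q$ is the supremum of $|\alpha|^2/2$ and a family of affine functions, so it is convex. The standing assumptions hold with $\alpha_*=0$ and $H=V=I$, and so do $(\mathrm M_\infty)$ and $(\mathrm L_1)$. We have $b(\alpha)=x_k-\alpha$ inside the $k$th ball and $b=0$ outside the balls.

Condition $(\mathrm B_s)$ fails for every $s>-1$. However, the union of the balls has Lebesgue density zero at the origin. So $(\mathrm B_1^P)$ holds, and $R_n=O_P(n^{-1/2})$ for all $p$ and $d$.

For $d\ge3$, the series (2.1) for this union behaves like $\sum_kk^{-p(d-2)}$. Any exceptional set for $(\mathrm B_s)$ must contain, for large $k$, the shell $\rho_k/2<|\alpha-x_k|<\rho_k$, whose capacity is comparable to that of the ball. Theorem 3 gives a dichotomy.

- If $p(d-2)>1$, then $R_n=O(n^{-1/2+\epsilon})$ almost surely for every $\epsilon>0$.
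- If $p(d-2)\le1$, and in particular if $d\le2$, there is no $\epsilon>0$ for which $R_n=O(n^{-\epsilon})$ almost surely.

**EXAMPLE 3. The moment assumption in the converses.** Let $2\le r<4/(1-s)$, and choose $\theta$ with $(1-s)/2<\theta<2/r$. Take $d=1$ and $Z=(\xi,\nu)$, where $\xi$ is a random sign independent of $\nu$. Let $\mathbf P(\nu=j)=4^{-j}j^{-2}$ for $j\ge1$, with the remaining mass at $0$. Set
$$f(\alpha,Z)=\tfrac12\alpha^2-\xi\alpha+2^{\theta\nu}(\alpha-2^{-\nu})_+.$$
Then $Q(\alpha)=\alpha^2/2+O(|\alpha|^{3-\theta})$, and the standing assumptions and $(\mathrm M_r)$ hold. Since $\omega(2^{1-j})\ge2^{-(1-\theta)j}/j$, condition $(\mathrm L_{s'})$ fails for every $s'>1-2\theta$. Note that $1-2\theta<s$.

By the Borel–Cantelli lemma, almost surely for large $j$ the value $\nu=j$ does not appear before time $4^jj^{1/2}$. Hence $\min_{i\le n}2^{-\nu_i}\ge cn^{-1/2}(\log n)^{1/4}$ for large $n$. By the law of the iterated logarithm, the mean of $\xi_1,\dots,\xi_n$ eventually lies to the left of all observed kinks, and it then equals $\alpha_n$. So $R_n=0$ for all large $n$, almost surely. Thus neither converse survives if $4/(1-s)$ is replaced by a smaller exponent.

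## REFERENCES

ARCONES, M. A. and MASON, D. M. (1997). A general approach to Bahadur–Kiefer representations for *M*-estimators. *Math. Methods Statist.* **6** 267–292.

BAHADUR, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

BOSE, A. (1998). Bahadur representation of $M_m$ estimates. *Ann. Statist.* **26** 771–777.

BRUNEL, V.-E. (2025). Asymptotics of constrained *M*-estimation under convexity. arXiv:2511.04612.

DOOB, J. L. (1984). *Classical Potential Theory and Its Probabilistic Counterpart*. Springer, New York.

EINMAHL, U. (1987). Strong invariance principles for partial sums of independent random vectors. *Ann. Probab.* **15** 1419–1440.

EINMAHL, U. (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.* **28** 20–68.

ESSEEN, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9** 290–308.

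FERGER, D. (2025). Minimizers of U-processes and their domains of attraction. arXiv:2503.14467.

HABERMAN, S. J. (1989). Concavity and estimation. *Ann. Statist.* **17** 1631–1661.

HE, X. and SHAO, Q.-M. (1996). A general Bahadur representation of *M*-estimators and its application to linear regression with nonstochastic designs. *Ann. Statist.* **24** 2608–2630.

HJORT, N. L. and POLLARD, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

KIEFER, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38** 1323–1342.

KOLTCHINSKII, V. (1994). Bahadur–Kiefer approximation for spatial quantiles. In *Probability in Banach Spaces 9* 401–415. Birkhäuser, Boston.

LAHIRI, S. N. (1992). On the Bahadur–Ghosh–Kiefer representation of sample quantiles. *Statist. Probab. Lett.* **15** 163–168.

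LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

MINTY, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

MÖRTERS, P. and PERES, Y. (2010). *Brownian Motion*. Cambridge Univ. Press.

NIEMIRO, W. (1992). Asymptotics for *M*-estimators defined by convex minimization. *Ann. Statist.* **20** 1514–1533.

SMIRNOV, N. V. (1952). Limit distributions for the terms of a variational series. *Amer. Math. Soc. Transl.* **67**.

TIAN, L. and ROYSET, J. O. (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.
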